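# The Cost of Tone-by-Tone Coding on the Compound Multiple Access Channel with Common Message and Intersymbol Interference

Claude

*Autonomous unpublished manuscript*

*Abstract*—The Fourier transform splits the Gaussian compound multiple access channel with common message (MACC) and intersymbol interference (ISI) into parallel tones. We ask how much total rate can be lost by coding each tone separately, given only the channel memory $m$ and the noise memory $\nu\le m$. For two senders, two receivers and complex taps, the worst-case loss over all channels and powers is $(4m+2\nu)\beta$ nats per real dimension, to within one bit. Here $\beta=0.32306\ldots$ is the logarithmic Mahler measure of $1+x+y$. For real taps under strong interference, it is $(\frac72m+\frac32\nu)\beta+O(1)$. With $L$ senders, $K\ge2$ receivers, complex taps and white noise, the worst-case loss per tap as $m\to\infty$ is $\log\binom{K+L}{K}+O(\min\{K,L\})$.

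## I. INTRODUCTION

Gaussian channels with ISI are usually analyzed in the frequency domain, where they become parallel memoryless channels, or tones. Hirt and Massey [1] treated the single-user channel in this way, Cheng and Verdú [2] the multiple access channel (MAC), and Goldsmith and Effros [3] the broadcast channel. Monemizadeh *et al.* [4] applied the decomposition to the compound MACC and to the strong interference channel with common message.

With one receiver, the decomposition is also an optimal architecture: each tone can carry its own code. With several receivers this fails. Cadambe and Jafar [5] proved such inseparability for three-user interference channels. Sankar *et al.* [6] showed it for the two-user compound MAC and strong interference channel. Choi and Chung [7] characterized, under per-tone power constraints, when separate coding attains the sum capacity of a strong interference channel.

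These works concern arbitrary parallel channels, where the loss is unbounded. For example, if each of two tones reaches only one receiver, separate coding delivers nothing. The tones of an ISI channel, however, are values of polynomials of bounded degree. In this paper we ask how inseparable a channel of memory $m$ can be. We know of no earlier bound on the loss in terms of the memory.

For the two-user channel with complex taps we find the worst case to within one bit, for every $m$. With white noise it is about 1.864 bits per real dimension for each unit of memory. For real taps under strong interference the sharp coefficient is smaller, about 1.631 bits. For unrestricted real channels we prove only that it lies between these two values. We also determine the dependence on the numbers of senders and receivers, for complex taps and white noise.

The starting point is a classical estimate for the logarithm of a polynomial on part of the unit circle. Such potential-theoretic estimates underlie the factor inequalities of Boyd [9] and Pritsker [10]. The constant $\beta$, evaluated by Smyth [8], and the constant in our Corollary 1 both occur in [9]. The main new step is Lemma 2. Four bounds compete for the private sum rate on each tone, and the lemma shows that their combined effect is no worse than the worst effect of three.

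Section II gives the model and Section III the results. Sections IV–VI contain the proofs.

## II. DEFINITIONS AND CHANNEL MODEL

Logarithms are natural, and rates are per real dimension. Integrals without a differential, and the measure $|E|$ of a frequency set, refer to $d\omega/2\pi$ on $[-\pi,\pi]$. We write
$$z=e^{-j\omega},\qquad \bar f=\int f,\qquad \tilde f=\bar f-f,$$
and $\|\cdot\|$ for the $\ell_1$ norm. For $0\le t\le1$ let
$$\phi(t)=-\int_0^t\log\Big(2\sin\frac{\pi\tau}{2}\Big)d\tau .$$
This function is concave, with $\phi(0)=\phi(1)=0$ and $\phi'\ge-\log2$. We use the values
$$\beta=\max\phi=\phi(\tfrac13)=0.32306\ldots,\qquad \phi(\tfrac12)=G/\pi=0.29156\ldots,$$
where $G$ is Catalan's constant.

Receiver $q\in\{1,2\}$ observes
$$y_{q,k}=\sum_{t=0}^m\big(h_{1q,t}x_{1,k-t}+h_{2q,t}x_{2,k-t}\big)+\eta_{q,k},\qquad k\in\mathbb Z,$$
where $m\ge1$ and the inputs vanish outside the code block. The noise is stationary Gaussian with spectral density $N_q>0$. Its autocorrelation vanishes at lags beyond $\nu$, where $0\le\nu\le m$. In the *real* model everything is real. In the *complex* model the taps and inputs are complex and the noise is circularly symmetric.

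Sender $p$ has average power $P_p$. It knows a common message of rate $R_0$ and its own message of rate $R_p$. Both receivers decode all three messages. Let $\mathcal C$ be the capacity region.

Tone $\omega$ is the memoryless complex compound MACC with gains $H_{pq}=\sum_th_{pq,t}z^t$ and noise variances $N_q(\omega)$. Let $\mathcal C_\omega(x_1,x_2)$ be its capacity region at powers $x_1P_1$ and $x_2P_2$. As in [6], [7], *separate coding* adds rates achieved on individual tones:
$$\mathcal C_{\rm sep}=\mathrm{closure}\big\{\bar r:\ r(\omega)\in\mathcal C_\omega(x_1(\omega),x_2(\omega)),\ \bar x_1\le1,\ \bar x_2\le1\big\}.$$
In the real model $r$ and $x_p$ are even functions. The *loss* of the channel is
$$\delta=\sup_{R\in\mathcal C}\ \inf_{R'\in\mathcal C_{\rm sep}}\|R-R'\|.$$
Both regions allow optimal power allocation and coherent transmission of the common message.

Put
$$\gamma_{pq}=P_p|H_{pq}|^2/N_q,\qquad u_{pq}=\tfrac12\log(1+\gamma_{pq}),\qquad S_q=\max\{u_{1q},u_{2q}\}.$$
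We need two standard coding facts.

* *Achievability* ([2], [4], [11]). Independent white Gaussian inputs achieve every $R\ge0$ with $R_p\le\bar u_{pq}$ and $\|R\|\le\int\frac12\log(1+\gamma_{1q}+\gamma_{2q})$ for all $p,q\in\{1,2\}$.
* *Single-user converses* ([1], [12]). If $R\in\mathcal C$, then for each $p,q$ there are spectra $x,x'\ge0$ with $\bar x\le1$ and $\bar x'\le2$ such that $R_p\le\int\frac12\log(1+x\gamma_{pq})$ and $\|R\|\le\int\frac12\log(1+x'(\gamma_{1q}+\gamma_{2q}))$.

Both facts hold on one tone without the integrals, the second with $x=x_p$ and $x'=x_1+x_2$. Since $\log^+x\le x/2$ and $\log^+t\le\log4-1+t/4$, the integrands in the converses are at most
$$u_{pq}+x/4\qquad\text{and}\qquad S_q+\log2-\tfrac12+x'/4. \tag{1}$$

Define
$$\mathcal R=\{R\ge0:\ R_p\le\bar u_{pq},\ \|R\|\le\bar S_q\ \text{ for all }p,q\},$$
and define $\mathcal R_\omega$ in the same way without the bars. Then $\mathcal R\subseteq\mathcal C$ and $\mathcal R_\omega\subseteq\mathcal C_\omega(1,1)$. By (1), a point of $\mathcal C$ exceeds the individual constraints of $\mathcal R$ by at most $\frac14$, and the total constraints by at most $\log2$. As $\frac14+\frac14<\log2$,
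$$\text{every point of }\mathcal C\text{ is within }\ell_1\text{ distance }\log2\text{ of }\mathcal R. \tag{2}$$

*Remark:* We do not use the converse part of [4, Theorem 1], whose formula omits the phase of the input cross-spectrum. For $H_{1q}=1$, $H_{2q}=-1$, $N_q=1$ and $P_p=P$, it limits $R_0$ to $\frac12\log(1+2P)$, whereas opposite inputs achieve $\frac12\log(1+4P)$.

## III. MAIN RESULTS

### A. The Compound MAC with Common Message and ISI

***Theorem 1:*** Let $\Delta(m,\nu)$ be the supremum of $\delta$ over all complex channels with memories $m$ and $\nu\le m$, and over all powers. Then
$$\big|\Delta(m,\nu)-(4m+2\nu)\beta\big|\le\log2 .$$
The upper bound also holds for every real channel.

*Proof:* See Section IV.

### B. The Strong Interference Channel with Common Message and ISI

The interference is *strong* if $u_{12}\ge u_{11}$ and $u_{21}\ge u_{22}$ at all frequencies. In this case $\mathcal C$ and $\mathcal C_{\rm sep}$ are unchanged when receiver $q$ wants only messages $0$ and $q$. This is Sato's argument [13], [11]. Receiver 1 subtracts the signal of sender 1 and filters by $H_{22}/H_{21}$. It then adds $h_{12}*x_1$ and independent noise to simulate $y_2$. Receiver 2 does likewise.

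The examples proving the lower bound in Theorem 1 have strong interference, so that theorem also settles the complex strong interference channel. Real taps change the answer.

***Theorem 2:*** Let $\Delta_{\rm s}(m,\nu)$ be the supremum of $\delta$ over real channels with strong interference and memories $m$ and $\nu\le m$, and over all powers. Then
$$-\beta-\log2\ \le\ \Delta_{\rm s}(m,\nu)-\big(\tfrac72m+\tfrac32\nu\big)\beta\ \le\ \log2 .$$

The same proof gives the loss for the common message alone.

**Corollary 1:** In either the real or the complex model, with no interference condition, the supremum of $\max_{\mathcal C}R_0-\max_{\mathcal C_{\rm sep}}R_0$ is within $\log2$ of $(2G/\pi)(m+\nu)$.

*Proof:* See Section V for both statements.

### C. Many Senders and Receivers

Now let $L$ senders each have a private message and share one common message, and let $K$ receivers decode everything. Let $\Delta_{L,K}(m)$ be the worst-case loss for complex taps and white noise.

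***Theorem 3:*** Fix $L\ge1$ and $K\ge2$. Put $M=\lfloor L/(K-1)\rfloor$ and $M'=\lfloor K/L\rfloor$. Then
$$\Delta_{L,K}(m)\le m\Big[L\log\Big(1+\frac KL\Big)+K\log\Big(1+\frac{4L}K\Big)\Big]+O_{K,L}(1), \tag{3}$$
$$\Delta_{L,K}(m)\ge m\max\Big\{KM\,\phi\Big(\frac1{M+1}\Big),\ LM'\phi\Big(\frac1{M'}\Big)\Big\}-O_{K,L}(1), \tag{4}$$
where the second entry is omitted if $M'=0$. Consequently, the lower and upper limits of $\Delta_{L,K}(m)/m$ as $m\to\infty$ are both
$$\log\binom{K+L}{K}+O(\min\{K,L\})\qquad\text{and also}\qquad\Theta\Big(\log\binom{K+L}{K}\Big),$$
with absolute implied constants.

*Proof:* See Section VI.

For example, the loss per tap is asymptotic to $2\log L$ for two receivers and many senders, and to $2\log K$ for two senders and many receivers.

## IV. PROOF OF THEOREM 1

### A. How Far a Polynomial Can Dip

For a measurable set $E$ define
$$\Phi(E)=\max_{|\xi|=1}\Big(-\int_E\log|z-\xi|\Big).$$
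The function $\log|z-\xi|$ has mean zero in each variable, and its sublevel sets are arcs centered at $\xi$. Hence $0\le\Phi(E)\le\phi(|E|)$. The upper bound is attained when $E$ is an arc and $\xi$ is its center.

Let $\mathcal P_d$ consist of the functions $\log\max\{|Q|,|Q'|\}$, where $Q$ and $Q'$ are polynomials of degree at most $d$ without zeros on the unit circle. The following estimates are classical in substance (compare [9], [10]).

***Lemma 1:*** If $f\in\mathcal P_d$, then
$$\int_E\tilde f\le d\,\Phi(E),\qquad -\int_E\tilde f\le d\,\Phi(E^c)\le d\,|E|\log2 .$$
Moreover, $f\le\bar f+d\log2$, and $|\int\chi\tilde f|\le d\beta$ whenever $0\le\chi\le1$.

*Proof:* For any $\zeta\in\mathbb C$, the function $\log|z-\zeta|$ is a constant plus an average of functions $\log|z-\xi|$ with $|\xi|=1$. For $|\zeta|<1$ this is Poisson's formula. For $|\zeta|>1$, use $|z-\zeta|=|\zeta||z-1/\zeta^*|$. Factoring now gives the first inequality for $\log|Q|$, for any nonzero $Q$ of degree at most $d$. It extends to $f$ by Jensen's formula,
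$$\log\max\{|Q|,|Q'|\}=\frac1{2\pi}\int_0^{2\pi}\log|Q+e^{j\theta}Q'|\,d\theta .$$

The second inequality follows from $\int\tilde f=0$ and $\phi(1-t)\le t\log2$. Shrinking $E$ to a point gives the pointwise bound. Finally, the positive and negative parts of $\tilde f$ each have integral at most $d\beta$. ∎

By the Fejér–Riesz theorem, $n_q=\frac12\log N_q$ belongs to $\mathcal P_\nu$, while $u_{pq}+n_q$ and $S_q+n_q$ belong to $\mathcal P_m$.

### B. The Deficit at One Receiver

Fix $q$, and write $A=u_{1q}$, $B=u_{2q}$, $S=S_q$ and $n=n_q$.

***Lemma 2:*** For $R\in\mathcal R$, the function $v=\max\{0,\ R_1-A,\ R_2-B,\ \tilde S\}$ satisfies $\bar v\le(2m+\nu)\beta$.

*Proof:* Divide all functions and rates by $m$, and rename $\nu/m$ as $\nu$. The bounds of Lemma 1 then hold with $d=1$ for $a=A+n$, $b=B+n$ and $s=S+n$, and with $d=\nu$ for $n$. We must show that $\bar v-\nu\beta\le2\beta$. Note that $2\beta>0.646$.

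We first record two numerical bounds. Put $\ell=\frac12\log2$ and $c=\phi(\frac12)+\ell=0.63813\ldots$. The tangent to $\phi$ at $\frac12$ gives
$$\phi(t)+t\log2\le c+\ell(t-\tfrac12). \tag{5}$$
Put $\rho_0=-\phi'(\frac34)=\frac12\log(2+\sqrt2)=0.61397\ldots$. The tangent at $\frac34$, with $\phi(\frac34)\le\frac14\log2$, gives
$$\phi(t)+\rho_0t\le\rho_0+\tfrac14(\log2-\rho_0)<\rho_0+0.02. \tag{6}$$

Let $E_S=\{v=\tilde S\}$. Partition its complement into sets $E_A,E_B,E_O$ on which $v$ equals $R_1-A$, $R_2-B$ and $0$, respectively. Let $\mu_A,\mu_B,\mu_S$ be the measures of $E_A,E_B,E_S$. By symmetry, assume $\mu_A\ge\mu_B$.

Put $\rho=\bar S-\bar A\ge0$. Since $R\in\mathcal R$,
$$\mu_AR_1+\mu_BR_2\le(\mu_A-\mu_B)\bar A+\mu_B\bar S=\mu_A\bar A+\mu_B\rho .$$
Therefore
$$\bar v\le\int_{E_A}\tilde A+\int_{E_S}\tilde S+\int_{E_B}(\rho-B). \tag{7}$$
Let $t=\mu_A+\mu_S$ and $y_0=\mu_B+\mu_S\le t$.

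*Case 1: either $\rho\le\rho_0$, or both $\rho\le\log2$ and $y_0\le\frac12$.* Using $S\ge A$ and $B\ge0$ in (7),
$$\bar v\le\int_{E_A\cup E_S}\tilde A+\rho y_0\le\nu\beta+\phi(t)+\rho y_0 .$$
If $\rho\le\rho_0$, then $\phi(t)+\rho y_0<0.634$ by (6). Otherwise it is at most $\phi(t)+\min\{t,\frac12\}\log2$, which is largest at $t=\frac12$, where it equals $c$. Both values are below $2\beta$.

*Case 2: either $\rho>\log2$, or both $\rho>\rho_0$ and $y_0>\frac12$.* Set $\varepsilon=0$ if $\rho>\log2$, and $\varepsilon=0.02$ otherwise. Define
$$V=S-B=(A-B)^+,\qquad F=E_O\cap\{V>0\},\qquad E=E_S\cup E_B\cup F,\qquad y=|E|\ge y_0 .$$
On $E_A$ we have $R_1-A>\bar S-S$. As $R_1\le\bar S$, this forces $S>A$, so $V=0$ there. Thus $V$ vanishes outside $E$. Since $s=b+V$,
$$\int_E\tilde s=\int_E\tilde b-(1-y)\bar V\le\phi(y)-(1-y)\int_{E_B}V. \tag{8}$$
On $F$ we have $s=a$, and hence $\tilde s=\tilde a+\rho$. Lemma 1 and (6) give
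$$-\int_F\tilde s\le\phi(1-|F|)-\rho|F|\le\varepsilon. \tag{9}$$
Insert the identity $\rho-B=\tilde S+V-\bar A$ into (7), and apply (8) and (9):
$$\bar v\le\varepsilon+\phi(y)+\int_{E_A}\tilde A+\int_{E_B}(yV-\bar A)-\int_{E_S\cup E_B}\tilde n. \tag{10}$$

Write $\mu_B=\lambda\mu_A$ with $0\le\lambda\le1$, and put $\theta=1-\lambda(1-y)$. Since $V\le A$ and $A\ge0$,
$$yV-\bar A\le-y\tilde A-(1-y)\bar A,\qquad \mu_B\bar A\ge\lambda\int_{E_A}\tilde A .$$
So the first two integrals in (10) add up to at most $\theta\int_{E_A}\tilde A-y\int_{E_B}\tilde A$.

Now substitute $\tilde A=\tilde a-\tilde n$. The noise terms combine to $-\int\chi\tilde n$, where
$$\chi=\theta1_{E_A}+1_{E_S}+(1-y)1_{E_B}\in[0,1],$$
so they contribute at most $\nu\beta$. The terms in $\tilde a$ contribute at most $\theta\phi(\mu_A)+y\mu_B\log2$. Consequently,
$$\bar v-\nu\beta\le(1-\lambda)\big[\varepsilon+\phi(y)+\phi(\mu_A)\big]+\lambda\big[\varepsilon+\phi(y)+y(\phi(\mu_A)+\mu_A\log2)\big].$$

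The first bracket is at most $2\beta$. This is immediate if $\varepsilon=0$. Otherwise $y>\frac12$, and $\varepsilon+\phi(y)<0.312<\beta$.

For the second bracket, put $y=\frac12+h$. By (5) and $\mu_A\le1-y$, it is at most
$$\varepsilon+\phi(\tfrac12)-\ell h+(\tfrac12+h)(c-\ell h)\le0.02+\phi(\tfrac12)+\frac c2+\frac{(c-3\ell/2)^2}{4\ell}<0.641<2\beta .\qquad∎$$

### C. The Upper Bound

Take $R\in\mathcal R$ and fix a receiver. On each tone, start from the vector $R$. Clip $R_1$ at $A$ and $R_2$ at $B$. If the total still exceeds $S$, scale the vector down until its total is $S$.

The amount removed is at most $v$. Indeed, the scaling step brings it to $\|R\|-S\le\tilde S$. If no scaling is needed and both rates are clipped, it is $R_1+R_2-A-B\le\tilde S$. The other cases are immediate.

Do this for each receiver, and let $r(\omega)$ be the coordinatewise minimum of the two resulting vectors. Then $r(\omega)\in\mathcal R_\omega$, and $r$ is even if the channel is real. Hence $\bar r\in\mathcal C_{\rm sep}$. Lemma 2 gives $\|R-\bar r\|\le2(2m+\nu)\beta$, and (2) completes the upper bound.

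### D. The Lower Bound

Let $\xi_0,\xi_1,\xi_2$ be the cube roots of unity, and let $E_i$ be the arc of measure $\frac13$ centered at $\xi_i$. For $0<\alpha<1$ put $Q_i=1-\alpha z/\xi_i$. Then $\log|Q_i|$ is bounded and has mean zero. Take $P_1=P_2=1$ and
$$H_{11}=H_{22}=gQ_0^m,\quad H_{21}=g^2Q_1^m,\quad H_{12}=g^2Q_2^m,\quad N_1=|Q_2|^{2\nu},\quad N_2=|Q_1|^{2\nu}. \tag{11}$$
For large $g$ the interference is strong. Since $\bar u_{11},\bar u_{22}\ge\log g$ and $\bar u_{12},\bar u_{21}\ge2\log g$, the triple $(0,\log g,\log g)$ lies in $\mathcal R\subseteq\mathcal C$.

For separate coding, use the two direct-link converses on $E_0$, and the total-rate converse of receiver $q$ on $E_q$. By (1), the excess due to power allocation and cooperation is at most $\log2-\frac12+(x_1+x_2)/4$ on every tone. Hence every $R'\in\mathcal C_{\rm sep}$ satisfies
$$R'_1+R'_2\le\int_{E_0}(u_{11}+u_{22})+\int_{E_1}S_1+\int_{E_2}S_2+\log2 .$$
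In this sum $-n_1$ is integrated over $E_2^c$, and $-n_2$ over $E_1^c$. Both have mean zero. As $g\to\infty$, the three integrals therefore add up to
$$2\log g+2m\int_{E_0}\log|Q_0|+(m+\nu)\sum_{i=1}^2\int_{E_i}\log|Q_i|+o(1). \tag{12}$$
Each integral in (12) tends to $-\phi(\frac13)=-\beta$ as $\alpha\to1$. Thus $\Delta(m,\nu)\ge(4m+2\nu)\beta-\log2$. ∎

## V. PROOF OF THEOREM 2

For a real channel the relevant frequency sets are symmetric under $\omega\mapsto-\omega$. They cannot be three arcs of equal length, and the next lemma measures the effect.

***Lemma 3:*** If the symmetric sets $E_0,E_1,E_2$ partition the circle, then $\sum_i\Phi(E_i)\le\frac52\beta$.

*Proof:* Put $X=2\cos\omega$. For symmetric $E$ and $|\xi|=1$,
$$2\int_E\log|z-\xi|=\int_E\log|X-2\operatorname{Re}\xi| .$$
Hence, for some $-2\le c_0\le c_1\le c_2\le2$,
$$2\sum_i\Phi(E_i)\le-\int\log\min_i|X-c_i| .$$
The frequencies at which $X$ is nearest to $c_2$ form an arc centered at $\omega=0$. On that arc, replacing $c_2$ by $2$ cannot decrease the right side, since the center of an arc attains $\Phi$. Likewise we may replace $c_0$ by $-2$. The right side is thus at most $J(c_1)$, where
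$$J(t)=-\int\log\min\{2-X,\ 2+X,\ |X-t|\}.$$

The function $J$ is even and continuous. When we differentiate at $0<t<2$, the boundary terms cancel because the competing distances agree there. Put $k(t)=\sqrt{(2+t)/(6+t)}$. The substitution $T=\sqrt{(2-X)/(2+X)}$ gives
$$J'(t)=\frac1\pi\,\mathrm{p.v.}\!\int_{(t-2)/2}^{(t+2)/2}\frac{dX}{(X-t)\sqrt{4-X^2}}=\frac{2\,[\operatorname{artanh}k(-t)-\operatorname{artanh}k(t)]}{\pi\sqrt{4-t^2}}<0 .$$
So $J\le J(0)$. At $t=0$, the regions $X>1$, $X<-1$ and $|X|<1$ contribute $2\beta$, $2\beta$ and $\beta$. Hence $J(0)=5\beta$. ∎

For any channel and any partition $E_0,E_1,E_2$, Lemma 1 gives
$$\int_{E_0}(\tilde u_{11}+\tilde u_{22})+\int_{E_1}\tilde S_1+\int_{E_2}\tilde S_2\le2m\,\Phi(E_0)+(m+\nu)\big(\Phi(E_1)+\Phi(E_2)\big). \tag{13}$$
Here we used $-\int_{E_0\cup E_1}\tilde n_1=\int_{E_2}\tilde n_1$ and the analogous identity for $n_2$. For a symmetric partition, Lemma 3 and $\nu\le m$ bound the right side by
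$$\Gamma=\tfrac52(m+\nu)\beta+(m-\nu)\beta=\big(\tfrac72m+\tfrac32\nu\big)\beta .$$

*Upper bound.* Consider a real channel with strong interference. Put $w=\min\{S_1,S_2\}$ and $\sigma=\min\{u_{11}+u_{22},\,w\}$. Then $u_{11},u_{22}\le\sigma$. Take the five pairs
$$(r_1,r_2)=(0,0),\quad(u_{11},0),\quad(0,u_{22}),\quad(u_{11},\sigma-u_{11}),\quad(\sigma-u_{22},u_{22}),$$
each completed by $r_0=w-r_1-r_2$. All five lie in $\mathcal R_\omega$. Integrating, and using convexity and downward closure, we see that $\mathcal C_{\rm sep}$ contains
$$\{R\ge0:\ R_1\le\bar u_{11},\ R_2\le\bar u_{22},\ R_1+R_2\le\bar\sigma,\ \|R\|\le\bar w\}.$$

A point of $\mathcal R$ satisfies the first two constraints. It violates the third by at most
$$\min\{\bar u_{11}+\bar u_{22},\ \bar S_1,\ \bar S_2\}-\bar\sigma .$$
Partition the circle symmetrically according to which term attains $\sigma$. A minimum is at most a weighted average, so this violation is at most the left side of (13), and hence at most $\Gamma$. The same argument with $E_0=\emptyset$ bounds the violation of the fourth constraint by $\Gamma$.

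Rate removed to meet the third constraint also counts toward the fourth. Removing at most $\Gamma$ in total therefore meets both. By (2), $\delta\le\Gamma+\log2$.

*Lower bound.* In (11), take $Q_0=1-\alpha z$ and $Q_1=1+\alpha z$. Replace $Q_2^m$ by $(1+\alpha z^2)^{\lfloor m/2\rfloor}$, and $Q_2^\nu$ by $(1+\alpha z^2)^{\lfloor\nu/2\rfloor}$. Let $E_0=\{|\omega|<\pi/3\}$ and $E_1=\{|\omega|>2\pi/3\}$, and let $E_2$ be the rest. This channel is real, and $\int_{E_2}\log|1+z^2|=-\beta$. The computation leading to (12) gives
$$\Delta_{\rm s}(m,\nu)\ge\big(3m+\nu+\lfloor m/2\rfloor+\lfloor\nu/2\rfloor\big)\beta-\log2\ge\Gamma-\beta-\log2 .\qquad∎$$

*Proof of Corollary 1:* Joint coding has $R_0\le\min_q\bar S_q+\log2$, and separate coding achieves $R_0=\int\min_qS_q$. Apply (13) with $E_0=\emptyset$. Since $\phi(t)+\phi(1-t)\le2\phi(\frac12)$, the upper bound follows.

For the lower bound, use (11) with $H_{11}=H_{22}=0$, $Q_1=1-\alpha z$ and $Q_2=1+\alpha z$. Joint coding achieves $R_0=2\log g$. Let $E_0=\emptyset$, and let $E_1,E_2$ be the half circles centered at $1$ and $-1$. Separate coding achieves at most (12) plus $\log2$, and both remaining integrals in (12) tend to $-G/\pi$. ∎

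## VI. PROOF OF THEOREM 3

Normalize the noise to $N_q=1$, so that $u_{pq}\in\mathcal P_m$. The region $\mathcal R$ now has the constraints
$$\sum_{p\in T}R_p\le\int\max_{p\in T}u_{pq}$$
for all receivers $q$ and nonempty sender sets $T$. When $T$ contains every sender, $R_0$ is added on the left. The region $\mathcal R_\omega$ is defined without the integrals.

The arguments of Section II still apply. The excess in each converse is at most $\frac12\log^+(Lx')$, where $x'$ is the total normalized power on the tone and $\bar x'\le L$. These terms contribute $O_{K,L}(1)$.

We also need
$$t\log(1/t)-0.15\,t\le\phi(t)\le t\log(1/t). \tag{14}$$
To see this, note that
$$\frac{\phi(t)}t+\log t=1-\frac1t\int_0^t\log\frac{2\sin(\pi\tau/2)}{\tau}\,d\tau$$
increases from $1-\log\pi>-0.15$ to $0$ on $(0,1]$.

*Upper bound.* Let $R\in\mathcal R$ and $b>0$. Lower each private rate by $mb$, stopping at zero. If less than $mb$ has been removed in total, take the remainder from $R_0$, again stopping at zero. This costs at most $Lmb$. If the resulting vector $R^*$ is zero, we are done. Otherwise its total has dropped by at least $mb$.

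Fix a receiver $q$. List the senders with $R^*_p>0$ as $p_1,p_2,\ldots$, in increasing order of $\bar u_{pq}$. Let $p_0$ maximize $\bar u_{pq}$ over all senders, and put $f_k=u_{p_kq}$. For $0\le r\le R^*$, all constraints of this receiver on a tone follow from the nested constraints
$$r_{p_1}+\dots+r_{p_k}\le f_k\quad(k\ge1),\qquad \|r\|\le f_0 .$$

Lemma 1 gives $\int\max_{p\in T}u_{pq}\le\max_{p\in T}\bar u_{pq}+m\log2$. Hence $R^*$ violates constraint $k$ by at most $\tilde f_k+m\log w_k$, where $w_k=2e^{-kb}$ for $k\ge1$ and $w_0=2e^{-b}$.

Remove rate in the order $p_1,p_2,\ldots$, and last from the common message. This meets all the nested constraints at a cost equal to the largest positive violation. Let $\mu_k$ be the measure of the set on which constraint $k$ gives that violation, with ties broken by index. Then $\sum_k\mu_k\le1$. By Lemma 1, (14) and Jensen's inequality, the mean cost is at most
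$$m\sum_k\mu_k\log\frac{w_k}{\mu_k}\le m\log\Big(1+\sum_kw_k\Big)\le m\log\Big(1+\frac4{e^b-1}\Big).$$
Take the coordinatewise minimum over the $K$ receivers, and choose $e^b=1+K/L$. This proves (3).

*Lower bounds.* Use unit powers. Given an integer $D$, let $\xi_0,\ldots,\xi_{D-1}$ be the $D$th roots of unity. Put $Q_t=1-\alpha z/\xi_t$, and let $E_t$ be the arc of measure $1/D$ centered at $\xi_t$. In both constructions we let $g\to\infty$ and then $\alpha\to1$.

First suppose $M\ge1$, and take $D=M+1$. Form $K-1$ groups of $M$ senders, numbered $1,\ldots,M$ within each group. Any remaining senders have zero gains.

* Receiver $q<K$ hears sender $i$ of group $q$ through $g^iQ_i^m$. It hears the other groups through the constant gain $g^L$.
* Receiver $K$ hears sender $i$ of every group through $g^{(K-1)(M+1-i)}Q_{i-1}^m$.

Giving every grouped sender the rate $\log g$ yields a point of $\mathcal R$. Indeed, at each receiver, every set $T$ of these senders contains one whose exponent of $g$ is at least $|T|$.

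For separate coding on $E_t$, bound the senders numbered at most $t$ at their own group's receiver. Bound all the others together at receiver $K$. Apart from the excess terms, the sum rate on the tone is at most
$$(K-1)M\log g+m\big[(K-1)1_{t\ge1}+1_{t<M}\big]\log|Q_t|+o(1).$$
The brackets add up to $KM$ over $t=0,\ldots,M$. Integration gives the first entry in (4).

Next suppose $M'\ge1$, and take $D=M'$. Assign $M'$ receivers to each sender. They hear that sender through $gQ_0^m,\ldots,gQ_{D-1}^m$, respectively. All other links have the constant gain $g^L$. Joint coding again gives each sender the rate $\log g$. Under separate coding, the $t$th assigned receiver limits the sender on $E_t$. Each sender loses at least $mM'\phi(1/M')-O_{K,L}(1)$, which gives the second entry in (4).

*Asymptotics.* Put $\kappa=\min\{K,L\}$ and $\Lambda=\max\{K,L\}/\kappa$. The coefficient of $m$ in (3) is at most $\kappa\log\Lambda+O(\kappa)$.

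If $L\ge K$ then $M+1\ge\Lambda$, and if $K\ge L$ then $M'\ge\Lambda/2$. By (14) and $\phi\le\beta$, the coefficient in (4) is therefore at least $\kappa\log\Lambda-O(\kappa)$.

The first construction can also be run with groups of size one and $\min\{K,L+1\}$ receivers, the remaining receivers being duplicates. This gives a coefficient of at least $\kappa\phi(\frac12)$. Both final assertions now follow from
$$\kappa\log(1+\Lambda)\le\log\binom{K+L}K\le\kappa\log(1+\Lambda)+\kappa .\qquad∎$$
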